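# A Short Proof of Exact Trace Relaxation for Lyapunov Equations Over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

*Abstract*—Luo, Tao and Xiu proved that a continuous or discrete Lyapunov equation with right-hand side in a symmetric cone, if solvable in that cone, has a unique lowest-rank solution there. They also showed that this solution is the unique one of minimal trace, and they bounded its rank. We give one short proof for both equations, including uniqueness and the rank bounds. It consists of a monotone iteration and an identity for idempotents. From the theory of Euclidean Jordan algebras it uses only the spectral theorem, the trace inner product and self-duality. Under the same two assumptions, the proof gives uniqueness, exactness and the lower rank bound for every Z-transformation, an extension that those authors asked for.

*Index Terms*—Lyapunov Equation, Lowest-rank Solution, Symmetric Cone, Z-transformation, Least Element

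## I. INTRODUCTION

Lyapunov equations are a basic tool of stability analysis and model reduction. When such an equation has many positive semidefinite solutions, it is natural to look for one of lowest rank. Rank minimization is NP-hard in general, so the rank is commonly replaced by the trace, and one must then decide whether the minimizer has changed.

Mesbahi and Papavassilopoulos [6] showed that trace minimization finds a lowest-rank solution of a class of discrete Lyapunov inequalities, because the feasible set has a least element. Parrilo and Khatri [7] studied matrix inequalities built from cone-preserving operators. Recht, Fazel and Parrilo [8] proposed Jordan algebras as a setting for rank minimization. In that setting, Luo, Tao and Xiu [4] considered the problems

$$(P_0)\quad \min\ \operatorname{rank}(x)\quad \text{s.t.}\quad L(x)=b,\ x\in K,$$

$$(P_1)\quad \min\ \operatorname{tr}(x)\quad \text{s.t.}\quad L(x)=b,\ x\in K,$$

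where $K$ is the symmetric cone of a Euclidean Jordan algebra. In the *continuous case*, $L$ is the Lyapunov transformation $L_a(x)=a\circ x$. In the *discrete case*, $L$ is a Stein-type transformation $\alpha I-S$, with $\alpha>0$, $S$ linear and $S(K)\subseteq K$. Their main result [4, Theorems 3.1 and 4.5] says that if $b\in K$ and the constraints are feasible, then $(P_0)$ and $(P_1)$ have the same unique solution $x^*$, and $\operatorname{rank}(b)\le\operatorname{rank}(x^*)$. In the continuous case, also $\operatorname{rank}(x^*)\le\operatorname{rank}(a_+)$.

The two cases have separate proofs in [4]. The continuous one is a block computation in the Peirce decomposition, and uses the positivity of an inverse Lyapunov transformation. The discrete one uses Kakutani's fixed point theorem, a complementarity problem, eigenvalue monotonicity, the order reversal of inversion, and a rank formula for Schur complements. We need none of these. Both transformations satisfy the same sign condition, and a single iteration then produces the least feasible point. Every statement about rank comes from one identity, Lemma 2.3.

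Several ingredients are known, and we prove each where it is needed.

- The use of a least element to minimize rank comes from [6].
- For Stein-type transformations on any proper cone, Tam and Schneider [11, Theorem 3.1] obtain the least solution as a Neumann series, and they credit its minimality to Nelson. This already shortens the discrete proof in [4], although it does not address rank. Step 1 below is their argument, applied to a resolvent of $L$ so that the continuous case is covered too.
- The positivity of that resolvent belongs to the theory of cross-positive and quasimonotone maps [9], [1].
- The perturbation at the end of Step 2 is taken from the proof of [4, Theorem 4.5].

Our contribution is to combine these with Lemma 2.3, which replaces the rank theory of [4]. The resulting proof also covers general Z-transformations, as asked in the last section of [4]. Luo and Xiu [5] later treated exact relaxation for an extended Lyapunov equation over the semidefinite cone. We have not compared their text with ours, and we claim no priority for matrix special cases.

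Section II contains the background and two lemmas. Section III proves the theorem for Z-transformations, and Section IV deduces the two theorems of [4]. Section V concludes.

## II. PRELIMINARIES

### A. Euclidean Jordan Algebras

Let $\mathcal J$ be a Euclidean Jordan algebra, not necessarily simple, with product $\circ$, unit $e$ and cone of squares $K$. We use the following textbook facts [2, Chapters II and III].

1. Every $x\in\mathcal J$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$ in a Jordan frame. In particular, $c_i\circ c_i=c_i$, $c_i\circ c_j=0$ for $i\ne j$, and $\sum_ic_i=e$. The trace of $x$ is $\sum_i\lambda_i$, and its rank is the number of nonzero $\lambda_i$.
2. The form $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ is an inner product with $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$. Jordan frames are orthonormal for it.
3. The cone $K$ consists of the elements whose eigenvalues $\lambda_i$ are all nonnegative. It is closed, convex and self-dual. In particular, $\langle u,v\rangle\ge0$ for $u,v\in K$.

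We write $x\preceq y$ for $y-x\in K$, and $\|\cdot\|$ for the norm of this inner product and the induced operator norm. Comparing eigenvalues gives

$$\|x\|\le\operatorname{tr}(x)\qquad(x\in K).\tag{2.1}$$

For any $x$, put $x_+=\sum_i\max(\lambda_i,0)c_i$ and $x_-=x_+-x$. Then $x_\pm\in K$ and $x_+\circ x_-=0$.

The *support* of $x\in K$ is $s(x)=\sum_{\lambda_i>0}c_i$. It is a polynomial in $x$, so it does not depend on the frame. Both $s(x)$ and $e-s(x)$ lie in $K$. The spectral decomposition shows that

$$x\circ(e-s(x))=0,\qquad \|s(x)\|^2=\operatorname{tr}(s(x))=\operatorname{rank}(x),\tag{2.2}$$

$$\varepsilon\, s(x)\preceq x\preceq M s(x)\quad\text{for some }\varepsilon,M>0.\tag{2.3}$$

### B. Z-transformations

*Definition 2.1:* A linear map $L:\mathcal J\to\mathcal J$ is a *Z-transformation* if

$$\langle L(u),v\rangle\le0\quad\text{whenever } u,v\in K \text{ and } u\circ v=0.\tag{2.4}$$

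The usual definition [3] has $\langle u,v\rangle=0$ in place of $u\circ v=0$. Since $u\circ v=0$ implies $\langle u,v\rangle=0$, every Z-transformation in that sense satisfies (2.4).

*Lemma 2.2:* If $L$ is a Z-transformation with $\|L\|<1$, then $I+L$ is invertible and $(I+L)^{-1}(K)\subseteq K$.

*Proof:* Invertibility follows from $\|L\|<1$. Suppose $z+L(z)\in K$. By (2.4),

$$0\le\langle z+L(z),z_-\rangle=\langle L(z_+),z_-\rangle-\|z_-\|^2-\langle L(z_-),z_-\rangle\le-(1-\|L\|)\,\|z_-\|^2 .$$

Hence $z_-=0$, that is, $z\in K$. ∎

### C. An Identity for Rank

The next lemma is the familiar formula for the distance between two nested projections. It gives a rank inequality together with its equality case.

*Lemma 2.3:* If $x,y\in K$ and $\langle x,e-s(y)\rangle\le0$, then

$$\operatorname{rank}(y)-\operatorname{rank}(x)=\|s(y)-s(x)\|^2 .$$

*Proof:* By (2.3),

$$0\le\varepsilon\langle s(x),e-s(y)\rangle\le\langle x,e-s(y)\rangle\le0 .$$

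Thus $\langle s(x),s(y)\rangle=\langle s(x),e\rangle=\operatorname{rank}(x)$. Now expand $\|s(y)-s(x)\|^2$ and use (2.2). ∎

## III. GENERAL CASE

Let $\mathcal F=\{x\in K:L(x)=b\}$ denote the feasible set.

*Theorem 3.1:* Let $L$ be a Z-transformation, let $b\in K$, and suppose $\mathcal F\ne\emptyset$. Then $\mathcal F$ has a least element $x^*$. It is the unique solution of $(P_0)$ and the unique solution of $(P_1)$, and $\operatorname{rank}(b)\le\operatorname{rank}(x^*)$.

*Proof:* After dividing $L$ and $b$ by the same positive number, we may assume $\|L\|<1$.

*Step 1: the least element.* The map $T(x)=(I+L)^{-1}(x+b)$ has the solutions of $L(x)=b$ as its fixed points. By Lemma 2.2, it preserves the order $\preceq$ and satisfies $T(0)\succeq0$. Define

$$x_0=0,\qquad x_{k+1}=T(x_k).\tag{3.1}$$

Every $y\in\mathcal F$ satisfies $0\preceq y=T(y)$, so induction gives

$$0\preceq x_k\preceq x_{k+1}\preceq y\qquad(k\ge0).$$

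The numbers $\operatorname{tr}(x_k)$ are therefore nondecreasing and bounded. By (2.1), $\|x_m-x_k\|\le\operatorname{tr}(x_m)-\operatorname{tr}(x_k)$ for $m\ge k$, so $x_k$ converges. Its limit $x^*$ lies in $K$ and is fixed by $T$. Hence $x^*\in\mathcal F$, and $x^*\preceq y$ for all $y\in\mathcal F$.

*Step 2: optimality and uniqueness.* Let $y\in\mathcal F$. By (2.1), $\operatorname{tr}(y)-\operatorname{tr}(x^*)\ge\|y-x^*\|$, so $x^*$ is the unique solution of $(P_1)$.

Next, $\langle x^*,e-s(y)\rangle\le\langle y,e-s(y)\rangle=0$. Lemma 2.3 gives $\operatorname{rank}(y)\ge\operatorname{rank}(x^*)$, with equality only if $s(y)=s(x^*)$. In the case of equality, (2.3) provides $\delta>0$ with $\delta y\preceq x^*$. Then $x^*+\delta(x^*-y)$ lies in $K$ and solves the equation, so it is $\succeq x^*$. This means $x^*\succeq y$, and hence $y=x^*$. Thus $x^*$ is the unique solution of $(P_0)$.

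*Step 3: the lower bound.* By (2.2) and (2.4),

$$\langle b,e-s(x^*)\rangle=\langle L(x^*),e-s(x^*)\rangle\le0 .$$

Lemma 2.3 gives $\operatorname{rank}(b)\le\operatorname{rank}(x^*)$. ∎

*Remark 3.2:* If $y\in K$ and $L(y)\succeq b$, then $y-T(y)=(I+L)^{-1}(L(y)-b)\in K$. The induction in Step 1 therefore applies to $y$, and $x^*$ is also the least element of $\{y\in K:L(y)\succeq b\}$. As in Step 2, it minimizes both trace and rank on this larger set (compare [4, Theorem 3.5 and Remark 4.6]). The rank minimizer there need not be unique: for $L=I=L_e$ and $b=e$, every $y\succeq e$ is one.

## IV. CONTINUOUS AND DISCRETE CASES

The next two statements are Theorems 3.1 and 4.5 of [4].

*Theorem 4.1:* Let $L=L_a$ with $a\in\mathcal J$, let $b\in K$, and suppose $\mathcal F\neq\emptyset$. Then $(P_0)$ and $(P_1)$ have the same unique solution $x^*$, and

$$\operatorname{rank}(b)\le\operatorname{rank}(x^*)\le\operatorname{rank}(a_+).$$

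*Proof:* If $u\circ v=0$, then $\langle a\circ u,v\rangle=\langle a,u\circ v\rangle=0$. So Theorem 3.1 applies, and only the upper bound remains.

Scale $a$ and $b$ so that $\|L_a\|<1$, and let $a=\sum_ia_ic_i$ be a spectral decomposition. Since $a\circ c_i=a_ic_i$, we have $|a_i|<1$ and $\langle L_a(z),c_i\rangle=a_i\langle z,c_i\rangle$ for all $z$.

Fix $i$ with $a_i\le0$. Then $\langle b,c_i\rangle=a_i\langle x^*,c_i\rangle\le0$, so the iterates (3.1) satisfy

$$(1+a_i)\langle x_{k+1},c_i\rangle=\langle x_k,c_i\rangle+\langle b,c_i\rangle\le\langle x_k,c_i\rangle .$$

As $x_0=0$, induction gives $\langle x_k,c_i\rangle\le0$ for all $k$, whence $\langle x^*,c_i\rangle\le0$. Summing over these $i$ yields $\langle x^*,e-s(a_+)\rangle\le0$, and Lemma 2.3 finishes the proof. ∎

*Theorem 4.2:* Let $L=\alpha I-S$ with $\alpha>0$, $S$ linear and $S(K)\subseteq K$. Let $b\in K$, and suppose $\mathcal F\ne\emptyset$. Then $(P_0)$ and $(P_1)$ have the same unique solution $x^*$, and $\operatorname{rank}(b)\le\operatorname{rank}(x^*)$.

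*Proof:* If $u,v\in K$ and $u\circ v=0$, then $\langle L(u),v\rangle=-\langle S(u),v\rangle\le0$. Apply Theorem 3.1. ∎

In [4], polynomial-time solvability is inferred from interior-point methods for $(P_1)$. It can also be obtained by linear algebra, using the cyclic subspace that appears in the proof of [11, Theorem 3.1].

*Corollary 4.3:* Under the assumptions of Theorem 3.1, let $n=\dim\mathcal J$. Then $x^*$ is the only solution of $L(x)=b$ in

$$W=\operatorname{span}\{b,L(b),\dots,L^{n-1}(b)\}.$$

If $L$ and $b$ are given by rational coordinates in some basis, then $x^*$ can be computed exactly in polynomial time.

*Proof:* Scaling does not change $W$, so assume $\|L\|<1$. By the Cayley–Hamilton theorem, $L(W)\subseteq W$. The invertible map $I+L$ therefore maps $W$ onto itself. Hence all the iterates (3.1) lie in $W$, and so does $x^*$.

Now $L(W)$ contains $b=L(x^*)$ as well as $L(b),\dots,L^{n-1}(b)$. Thus $L(W)=W$, and $L$ is injective on $W$. Consequently, any solution $(t_0,\dots,t_{n-1})$ of $\sum_jt_jL^{j+1}(b)=b$ gives $x^*=\sum_jt_jL^j(b)$. For rational data this linear system has polynomial size, and Gaussian elimination solves it in polynomial time [10, Chapter 3]. ∎

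*Example 4.4:* On the real symmetric $m\times m$ matrices, let

$$L(X)=AX+XA^\top-\sum_{j=1}^pM_jXM_j^\top,$$

where $A$ and the $M_j$ are arbitrary real $m\times m$ matrices. If $U,V\succeq0$ and $\operatorname{tr}(UV)=0$, then $UV=VU=0$. Hence

$$\langle L(U),V\rangle=-\sum_j\operatorname{tr}(M_jUM_j^\top V)\le0 .$$

Theorem 3.1 therefore applies whenever $B\succeq0$ and $L(X)=B$ has a positive semidefinite solution. With no $M_j$ terms, this is the nonsymmetric Lyapunov equation singled out at the end of [4].

## V. CONCLUDING REMARKS

For a feasible equation with $b\in K$, uniqueness, exactness of the trace relaxation and the lower rank bound all follow from the sign condition (2.4). The particular form of the transformation matters only for the bound $\operatorname{rank}(x^*)\le\operatorname{rank}(a_+)$. No stability or invertibility of $L$ is required, and no reduction to simple algebras is needed.
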